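\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\tO{\tilde O}
\def\CR{\operatorname{CreditRank}}
\def\hi{\operatorname{hi}}
\def\lo{\operatorname{lo}}
\def\cp{\operatorname{cap}}
\def\OPT{\operatorname{OPT}}

\title{Bandit Ranking When the Order of the Slots Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking bandit fills $K$ slots with items from a pool of size $L$ and observes which of them are clicked. The general click model of Lattimore et al.\ (2018) assumes that the best page puts the $j$-th best item in the $j$-th slot, so the order of the slots is known in advance. We study the same model when the rank of each slot is known only up to an error smaller than $d$. Here $d=1$ is an ordinary list, and $d=K$ is a page whose order is entirely unknown.

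We give a polynomial time algorithm with regret $\tO(\sqrt{KLT}+K\sqrt{dT})$ after $T$ steps, and a matching lower bound for large $T$. The two kinds of uncertainty therefore add. When $L\ge Kd$, not knowing the order of the slots costs at most logarithmic factors. The technical contribution is an inequality that certifies an assignment by testing a sparse family of constraints, chosen from its dual prices alone.

For $d=K$ we also treat horizons $T\le K^3$, where the minimax regret has the different form $\tilde\Theta(\sqrt{KLT}+KT^{2/3})$.
\end{abstract}

\section{Introduction}

Suppose that a player repeatedly fills the $K$ slots of a page with distinct items out of $L$ candidates, and earns one unit for each click. The chance of a click on a slot may depend on the whole page. The player knows only that the items have a hidden order of quality, that the slots have an order of prominence, and that the best page matches the two orders. The \emph{regret} is the expected number of clicks lost over $T$ steps, compared with always showing the best page.

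In a vertical list the order of the slots is evident. In a grid of products, or a page with panels of different sizes, it has to be learned together with the order of the items \cite{OdR}. The player may know, for instance, that higher rows come first, but not how the $d$ slots within a row compare. We model this by numbering the slots so that the true rank of slot $k$ differs from $k$ by less than $d$.

If the slot order is unknown, any item may belong in any slot. It is then tempting to treat all $KL$ item--slot pairs as separate unknowns, which leads to regret of order $K\sqrt{LT}$. We show that the size of the pool and the uncertainty about the slots need not multiply.

\section{Results, Techniques and Contribution}

Our main result, Theorem~\ref{thm:main}, is an algorithm $\CR$ with regret $\tO(\sqrt{KLT}+K\sqrt{dT})$. Theorem~\ref{thm:short} improves this for $d=K$ and short horizons. Together with the lower bounds of Section~\ref{sec:lower}, they show that the minimax regret is
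\[
\begin{array}{ll}
\tilde\Theta(\sqrt{KLT}+K\sqrt{dT}) & \text{if } T\ge\max\{dK^2,L/K\}, \text{ and } d\ge4 \text{ or } L\ge 8K,\\[3pt]
\tilde\Theta(\sqrt{KLT}+KT^{2/3}) & \text{if } d=K \text{ and } \max\{64,K,L/K\}\le T\le K^3.
\end{array}
\]
The tilde hides powers of $\log(LT)$. Our proof gives the ninth power, and we have not tried to reduce it.

The closest earlier work is TopRank, by Lattimore et al.\ \cite{TopRank}, who build on \cite{Zoghi}. Their model is our case $d=1$, and it contains the cascade and position-based models. They prove an upper bound of $\tO(\sqrt{K^3LT})$ and a lower bound of $\Omega(\sqrt{KLT})$, and leave the gap open. Theorem~\ref{thm:main} attains their lower bound for every $d\le L/K$. Bounds of order $K\sqrt{LT}$, up to logarithms, are known for factored click models with known slot order \cite{Recur}, and for matching semi-bandits, where a click depends only on the item and the slot \cite{Kale,Audibert,Chen}. The $\Omega(K\sqrt{LT})$ bound of \cite{Chen} concerns adversarial item--slot matrices and does not apply here. Unknown slot order has been studied for click probabilities of rank one, with gap-dependent guarantees \cite{GRAB,Sentenac}. We know of no earlier analysis of the general model with $d>1$.

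The algorithm keeps an account for each promise of the form ``item $i$ earns $u$ on average in the slots of $S$''. It plays the best assignment of solvent promises, and it explores by making deposits. The idea of letting hypotheses bid their promised reward out of a small allowance is due to Oesterheld et al.\ \cite{ODC}; see also \cite{Baum}. Our task is to decide where the deposits go, and this takes two lemmas. Lemma~\ref{lem:main} shows that, given the dual prices, each item needs testing on only polylogarithmically many intervals of ranks. Its proof is a dyadic stopping time argument in the style of Calder\'on and Zygmund. Locating the ends of these intervals among the slots would cost a factor of $d$ for every item. Lemma~\ref{lem:slow} shows that only $\tO(K)$ items need to pay it.

\section{Definitions and Problem Statement}\label{sec:def}

Let $1\le d\le K\le L$. An action is a permutation $a$ of $[L]$, and slot $k\in[K]$ shows item $a(k)$. At step $t$ the player chooses $a_t$ and observes clicks $C_t(k)\in\{0,1\}$ for $k\in[K]$. Given the past and the player's coins, $C_t(k)$ has mean $v(a_t,k)$. Clicks within a step may be arbitrarily correlated.

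There is a hidden attractiveness $\alpha:[L]\to[0,1]$, and a hidden permutation $\psi$ of $[K]$ with $|\psi(k)-k|<d$. We call $\psi(k)$ the \emph{rank} of slot $k$. For the analysis only, we number the items so that $\alpha(1)\ge\dots\ge\alpha(L)$. An action $a^*$ is \emph{sorted} if $\alpha(a^*(k))=\alpha(\psi(k))$ for all $k\in[K]$. We make the assumptions of \cite{TopRank}, with the slots ordered by $\psi$. For every sorted $a^*$ and every $a$:
\begin{itemize}
\item[(A1)] $\sum_k v(a,k)\le\sum_k v(a^*,k)$.
\item[(A2)] If $a(k)=i$, $\alpha(i)\ge\alpha(j)$, and $a'$ is $a$ with $i$ and $j$ exchanged, then $\alpha(j)v(a,k)\ge\alpha(i)v(a',k)$.
\item[(A3)] If $\alpha(a(k))=\alpha(a^*(k))$, then $v(a,k)\ge v(a^*,k)$.
\end{itemize}
Put $v_k=v(a^*,k)$. The regret is $R_T=T\sum_kv_k-\E\sum_{t,k}C_t(k)$. The player knows $K,L,d$ and $T$.

Our upper bounds use a single consequence of the assumptions:
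\begin{equation}\label{eq:floor}
a(k)\le\psi(k)\quad\Longrightarrow\quad v(a,k)\ge v_k .
\end{equation}
If the items $a(k)$ and $\psi(k)$ are equally attractive, this is (A3). Otherwise, exchange them and apply (A2) and then (A3). The proofs remain valid if an adaptive adversary changes the click probabilities at every step, subject to (\ref{eq:floor}) with fixed orders and fixed $v_k$.

For the upper bounds we may assume that $K\ge2$ and $d$ are powers of two. To arrange this, round $d$ up, and add dummy slots with $\psi(k)=k$, $v_k=0$ and no clicks. If necessary, add dummy items at the end of the item order. A dummy item in a real slot is replaced by an undisplayed real item whose click is ignored. This preserves (\ref{eq:floor}).

A \emph{dyadic interval} is a set $\{s,\dots,s+W-1\}\subseteq[K]$, where $W$ is a power of two dividing $s-1$. Dyadic intervals of slots are denoted by $S$. Dyadic intervals of ranks are called \emph{nodes} and denoted by $N$. The parent of $N$ is $N'$, and the root $[K]$ is its own parent. The average of a vector $y$ over a set $S$ is $\bar y(S)$, and $x^{\pm}=\max\{\pm x,0\}$. We fix
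\begin{gather*}
\ell=\lceil\log_2(TL^2)\rceil,\qquad \epsilon=2^{-\ell},\qquad H=\{\epsilon,2\epsilon,4\epsilon,\dots,1\},\qquad \sigma=\sqrt{KL/T},\\
\Lambda=612(\ell+2),\qquad B=96\Lambda,\qquad \omega=5B\ell^2,\qquad\kappa=192\Lambda\omega .
\end{gather*}
Dyadic intervals have at most $\ell$ different lengths.

\section{Algorithm $\CR$ and its Guarantee}\label{sec:main}

\paragraph{Accounts:} An \emph{arm} is a pair $(i,S)$ of an item and a dyadic interval of slots. It has an \emph{account} $(i,S,u)$ for each \emph{level} $u\in\epsilon\mathbb Z\cap(0,1]$. An account is \emph{active} if its balance is at least $1$. At each step we solve the following program, whose variables $x\ge0$ are indexed by the active accounts:
\begin{equation}\label{eq:lp}
\OPT=\max\sum_{i,S,u} u\,x_{iSu}\quad\text{s.t.}\quad\sum_{S,u}x_{iSu}\le1\ \ \forall i,\qquad\sum_{i,\,S\ni k,\,u}\frac{x_{iSu}}{|S|}\le1\ \ \forall k .
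\end{equation}
The matrix $X_{ik}=\sum_{S\ni k,u}x_{iSu}/|S|$ is doubly substochastic, so we can draw a partial matching with marginals $X$. For each matched pair $(i,k)$ we \emph{use} one account $(i,S,u)$ with $S\ni k$, chosen with probability $x_{iSu}/(|S|X_{ik})$. Each account is then used with probability $x_{iSu}$. Given that it is used, its slot is uniform on $S$.

\paragraph{Prices:} An optimal dual solution consists of item prices $q_i\in[0,1]$ and slot prices $p_k\ge0$. Since $\sum x\le K$, complementary slackness shows that at most $K$ items have positive price. Sort the items by decreasing price, and add $\epsilon(K+1-j)$ to the $j$-th price for each $j\le K$. From now on $q$ denotes these adjusted prices. They satisfy
\begin{equation}\label{eq:dual}
q_i+\bar p(S)\ge u\ \text{ for all active }(i,S,u),\qquad \sum_iq_i+\sum_kp_k\le\OPT+\epsilon K^2 .
\end{equation}
Exactly $K$ items now have positive price. Let $Q(1)>\dots>Q(K)$ be their prices, so that $Q(1)\le 2$. Put $Q(j)=3$ for $j\le0$ and $Q(j)=0$ for $j>K$. For a node $N$ with first element $s$ and length $W$, define
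\begin{gather*}
\hi(N)=Q(s-W+1),\quad\lo(N)=Q(s+2W-2),\quad\Delta(N)=\hi(N)-\lo(N),\\
J(N)=[\,\hi(N')-49\Delta(N'),\ \hi(N')+\Delta(N')\,].
\end{gather*}
Note that $[\lo(N),\hi(N)]\subseteq[\lo(N'),\hi(N')]$ and $J([K])\supseteq[0,3]$. A packing argument (Appendix~\ref{app}) shows that
\begin{equation}\label{eq:count}
\text{each number lies in $J(N)$ for at most $\Lambda$ nodes $N$ of each length.}
\end{equation}

\paragraph{Where to explore:} For a price $x$, let $\mathcal N(x)$ be the set of nodes $N$ with $x+h\in J(N)$ for some $h\in H$. A \emph{block} is a dyadic interval of $d$ slots. Let $Z(x)$ be the union of the blocks that come within distance $d$ of $\min N$ or of $\max N+1$, for some $N\in\mathcal N(x)$. By (\ref{eq:count}), it consists of $O(\ell^3)$ blocks. Write $Z=Z(0)$.

Let $\Pi_i$ be the partition of the slots into the singletons of $Z\cup Z(q_i)$ and the maximal dyadic intervals of its complement. There are $O(\ell^4)$ of the latter. Since $|\psi(k)-k|<d$,
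\begin{equation}\label{eq:union}
\psi^{-1}(N)\text{ is a union of members of }\Pi_i\text{ for every }N\in\mathcal N(q_i).
\end{equation}
A block \emph{ticks} at the steps at which it is contained in $Z$. Its \emph{clock} is the number of its ticks so far, including the current step. An item is \emph{familiar} if its price is positive now, or was positive in at least a quarter of the ticks so far of some block that is ticking now. Each block contributes at most $4K$ items, so $O(K\ell^3)$ items are familiar at any step.

Finally, let $m_h=\lceil\sigma/h\rceil$ for $h\in H$. Before play, we draw independent uniform variables $\xi_{ik}\in[0,1]$ and form the item--slot graphs $E_h=\{(i,k):\xi_{ik}\le4\ell/m_h\}$. These graphs grow with $h$.

\begin{algorithm}[t]
\caption{$\CR(K,L,d,T,\gamma)$}\label{alg}
\begin{algorithmic}[1]
\STATE set all balances to $0$ and draw the graphs $E_h$
\FOR{$t=1,\dots,T$}
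\STATE solve (\ref{eq:lp}); compute $p$, $q$, $Z$, the partitions $\Pi_i$ and the familiar items
\STATE draw a partial matching and its accounts; fill the other slots arbitrarily
\STATE if $(i,S,u)$ is used at slot $k$, add $C_t(k)-u$ to its balance
\STATE \emph{regular deposits:} for each $i$ and $S\in\Pi_i$, unless $i$ is unfamiliar and $S\subseteq Z$, and for each $h\in H$, deposit $\gamma$ in $(i,S,u)$, where $u$ is the least multiple of $h$ strictly above $q_i+\bar p(S)$ (skip if $u>1$)
\STATE \emph{slow deposits:} for each $h\in H$, each $(i,k)\in E_h$ with $k\in Z$, and each level $u\in h\mathbb Z$ with $|u-p_k|\le(\kappa+4)h$, deposit $64\ell^2/(h\tau)$ in $(i,\{k\},u)$, where $\tau$ is the clock of the block of $k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Assume (\ref{eq:floor}). With $\gamma=\sqrt{K/(T(L+Kd))}$, Algorithm~\ref{alg} has regret
\[R_T=O\big(\ell^9(\sqrt{KLT}+K\sqrt{dT})\big).\]
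Each step takes a number of arithmetic operations polynomial in $L$ and $\log T$.
\end{thm}

\begin{proof}
The program needs only the highest active level of each arm, which a search tree maintains. It therefore has at most $2KL$ variables, and the running time follows.

We add a subscript $t$ to quantities of step $t$ when needed. An account is used at most once per step, and only when active, so no balance is ever negative. Hence the total number of clicks is at least the sum of the levels used, minus the sum $D$ of all deposits. This gives
\begin{equation}\label{eq:start}
R_T\le\E D+\E\sum_t\Big(\sum_kv_k-\OPT_t\Big).
\end{equation}
At each step $O(L\ell^4+Kd\ell^6)$ arms receive regular deposits. Over the whole game, an edge of $E_h$ receives $O(\kappa\ell^3/h)$ in slow deposits for that $h$, and $\E|E_h|\le4\ell KLh/\sigma$. Therefore
\begin{equation}\label{eq:dep}
\E D=O\big(\ell^7\gamma T(L+Kd)+\ell^9KL/\sigma\big).
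\end{equation}

Call an arm $(i,S)$ \emph{good} if $i\le\psi(k)$ for all $k\in S$. Take an account of a good arm with $\delta=\bar v(S)-u>0$, and let $Y_t$ be the sum of the terms $C-u$ over its uses up to step $t$. Given that the account is used, the click has mean at least $u+\delta$, by (\ref{eq:floor}). Hoeffding's lemma shows that $e^{-8\delta Y_t}$ is a supermartingale. So $\min_tY_t>-\ell/\delta$, except with probability $e^{-8\ell}$.

Let $\mathcal E$ be the event that this holds for all such accounts and that, for each $h$, every set of $m_h$ items and every set of $m_h$ slots are joined by an edge of $E_h$. Then $\Pr(\mathcal E)\ge1-2\epsilon$ (Appendix~\ref{app}). Its complement contributes at most $2\epsilon KT\le2$ to the last term of (\ref{eq:start}), so we assume $\mathcal E$ from now on.

Define
\[z(k)=v_k-p_k,\qquad e(i,S)=(\bar z(S)-q_i)^+\le1 .\]
The \emph{scale} of a number $e\in[2\epsilon,1]$ is the $h\in H$ with $2h\le e<4h$. There are $\ell$ possible scales. We will use the following fact repeatedly.
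\begin{itemize}
\item[($\star$)] Let $(i,S)$ be good, let $e_t(i,S)$ have scale $h$, and let $u$ be the least multiple of $h$ strictly above $q_i+\bar p(S)$ at step $t$. Then $u$ is one of the three multiples of $h$ in $(\bar v(S)-4h,\bar v(S)-h]$, and the deposits in $(i,S,u)$ before step $t$ total less than $2\ell/h$.
\end{itemize}
The first claim follows from the definition of the scale. For the second, the account is inactive by (\ref{eq:dual}), so on $\mathcal E$ its deposits total less than $1+\ell/h$.

By ($\star$), a given pair $(h,u)$ occurs in at most $2\ell/(h\gamma)+1$ of the steps at which the arm receives regular deposits. Hence every good arm satisfies
\begin{equation}\label{eq:reg}
\sum_{t:\ (i,S)\text{ gets regular deposits}}e_t(i,S)\le2\epsilon T+\sum_{h\in H}12h\Big(\frac{2\ell}{h\gamma}+1\Big)=O(\ell^2/\gamma).
\end{equation}

We can afford this bound for about $K$ arms. The next lemma reduces the regret to a fixed family of good arms of about that total weight. Call a node $N$ \emph{local} to $i\in[K]$ if $i\le\min N\le i+4B|N|$.

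\begin{lem}\label{lem:main}
Let $y\in\mathbb R^K$, and let $q_i\le b_i\le3$ for $i\in[K]$. Suppose that $\bar y(N)\le b_i$ whenever $N$ is local to $i$ and $b_i\in J(N)$. Then
\[\sum_{j=1}^Ky(j)\le\sum_{j=1}^KQ(j)+6\Lambda\sum_{i=1}^K(b_i-q_i).\]
\end{lem}

We prove the lemma in Section~\ref{sec:tiling}. To apply it at a given step, put $y(\psi(k))=z(k)^+$ for $k\in Z$ and $y(\psi(k))=z(k)$ for $k\notin Z$. For $i\in[K]$, let $h_i$ be the least element of $H$ that is at least $\bar y(N)-q_i$ for all $N\in\mathcal N(q_i)$ local to $i$. It exists because $y\le1$. By the definition of $\mathcal N(q_i)$, the numbers $b_i=q_i+h_i$ satisfy the hypothesis.

Each member of $\Pi_i$ is a singleton or is disjoint from $Z$. Also $(z(k)^+-q_i)^+=(z(k)-q_i)^+$, since $q_i\ge0$. So (\ref{eq:union}) and convexity give
\[
h_i\le\epsilon+2\sum_{S\in\Pi_i}w(i,S)\,e(i,S),\qquad\text{where}\quad w(i,S)=\sum_{\substack{N\text{ local to }i\\ \psi(S)\subseteq N}}\frac{|S|}{|N|}.
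\]
The weights $w$ do not depend on the step, and they are supported on good arms. At most $(4B+1)\ell$ nodes are local to an item, and a node $N$ is local to at most $4B|N|+1$ items. It follows that
\begin{equation}\label{eq:w}
\sum_Sw(i,S)\le\omega\quad\text{for all }i,\qquad\sum_iw(i,\{k\})\le\omega\quad\text{for all }k .
\end{equation}
Combining Lemma~\ref{lem:main} with (\ref{eq:dual}), we obtain
\begin{equation}\label{eq:step}
\sum_kv_k-\OPT\le12\Lambda\sum_{i\le K}\sum_{S\in\Pi_i}w(i,S)\,e(i,S)-\sum_{k\in Z}z(k)^-+7\Lambda\epsilon K^2 .
\end{equation}

Now sum over the steps. By (\ref{eq:reg}) and (\ref{eq:w}), the terms whose arm receives regular deposits total $O(\Lambda\omega K\ell^2/\gamma)=O(\ell^6K/\gamma)$. In every other term, $i$ is unfamiliar and $S=\{k\}\subseteq Z$, so $e(i,S)=z(k)^+$. These terms are partly paid for by the negative term of (\ref{eq:step}), as the next lemma shows. Its proof is in Section~\ref{sec:slow}.

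\begin{lem}\label{lem:slow}
Let $w\ge0$ be supported on good arms and satisfy (\ref{eq:w}). Let $U_t$ be the set of items in $[K]$ that are unfamiliar at step $t$. On $\mathcal E$,
\[\sum_t\sum_{k\in Z_t}\sum_{i\in U_t}w(i,\{k\})\,z_t(k)^+\le O\big(\omega\ell(\sigma T+K)\big)+\frac{16\omega}\kappa\sum_t\sum_{k\in Z_t}z_t(k)^- .\]
\end{lem}

Since $12\Lambda\cdot16\omega/\kappa=1$, the terms involving $z^-$ cancel. With (\ref{eq:start}) and (\ref{eq:dep}), we conclude that
\[R_T=O\big(\ell^7\gamma T(L+Kd)+\ell^6K/\gamma+\ell^9KL/\sigma+\ell^5(\sigma T+K)\big).\]
Substituting $\gamma$ and $\sigma$ proves the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:tiling}

We partition $[K]$ into nodes, called \emph{tiles}, and bound the average of $y$ on each tile by one of the $b_i$. For a node $N$ with first element $s$, let
\[\mu(N)=\min\{b_i:\ i\ge1,\ s-B|N|\le i\le s\}.\]
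The node $N$ and its children are local to every $i$ in this range. Starting at the root, we stop at $N$ and make it a tile of the first type that applies:
\begin{itemize}
\item \emph{deep}, if $b_i<\min J(N)$ for some $i\le s$;
\item \emph{cheap}, if $\mu(N)\le\lo(N)$;
\item \emph{costly}, if $\mu(N)>\hi(N)+\Delta(N)$.
\end{itemize}
If none applies, we continue with both children. A singleton has $\hi=\lo$, so the process ends. The root is neither deep nor costly.

If a tile $N$ is not the root, its parent was split, and so
\begin{equation}\label{eq:parent}
\lo(N')<\mu(N')\le\hi(N')+\Delta(N').
\end{equation}
Thus $\mu(N')\in J(N)$, which is also true for the root. The hypothesis gives $\bar y(N)\le\mu(N')$. If $N$ is not deep and $\mu(N)\le\mu(N')$, then $\mu(N)\in J(N)$ as well, and $\bar y(N)\le\mu(N)$. Define $P=\mu(N')$ on deep tiles and $P=\min\{\mu(N),\mu(N')\}$ on the others. Then
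\[\sum_j\big(y(j)-Q(j)\big)\le\underbrace{\sum_j(P(j)-Q(j))^+}_{\text{Loss}}-\underbrace{\sum_j(Q(j)-P(j))^+}_{\text{Gain}} .\]
For a costly tile, put $\cp(N)=\max\{P,\hi(N)+\Delta(N)\}$. Let
\[X_1=\sum_{N\text{ deep}}|N|\Delta(N'),\qquad X_2=\sum_{N\text{ costly}}|N|\big(\cp(N)-\hi(N)\big).\]
On any tile $Q(j)\ge\lo(N)\ge\lo(N')$. Hence $P-Q$ is at most $0$ on a cheap tile, at most $2\Delta(N')$ on a deep tile, and at most $2(\cp(N)-\hi(N))$ on a costly tile. So
\begin{equation}\label{eq:loss}
\text{Loss}\le2(X_1+X_2).
\end{equation}

We compare $X_1$, $X_2$ and the gain with the area between $Q$ and the running minimum of $b$. For a threshold $\lambda\ge0$, let
\begin{gather*}
c=\#\{j\in[K]:Q(j)>\lambda\},\qquad f=\min\{i:b_i\le\lambda\},\\
G(\lambda)=(c-f+1)^+,\qquad\nu(\lambda)=\#\{i\in[K]:q_i\le\lambda<b_i\},
\end{gather*}
where $\min\emptyset=\infty$. At most $c+\nu(\lambda)$ indices have $b_i>\lambda$. Moreover,
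\[V:=\int_0^\infty\nu=\sum_i(b_i-q_i),\qquad A:=\int_0^\infty G=\sum_j\Big(Q(j)-\min_{i\le j}b_i\Big)^+ .\]

\paragraph{Deep tiles:} Every $j$ in a deep tile $N$ has $Q(j)-\min_{i\le j}b_i\ge48\Delta(N')$. Hence $X_1\le A/48$.

\paragraph{Costly tiles:} Let $N$ be costly, with first element $s$ and length $W$, and let $\hi(N)\le\lambda<\cp(N)$. Then $\lambda\in J(N)$ by (\ref{eq:parent}). Also $\lambda<\mu(N)\le3$, and $\lambda\ge Q(s-W+1)$ gives $c\le s-W$.

If $f>s$, then $s\le c+\nu(\lambda)$, so $W\le\nu(\lambda)$. Otherwise $f<s-BW$, because $\mu(N)>\lambda$. The indices before $f$ and those in $[s-BW,s]$ all have $b_i>\lambda$, so $f+BW\le c+\nu(\lambda)$. In both cases $W\le\nu(\lambda)+G(\lambda)/B$.

By (\ref{eq:count}), the costly tiles with $\hi(N)\le\lambda<\cp(N)$ therefore have total length at most $2\Lambda(\nu(\lambda)+G(\lambda)/B)$. Integrating over $\lambda$ gives $X_2\le2\Lambda V+A/48$.

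\paragraph{The gain:} Fix $\lambda$ with $G(\lambda)\ge1$, and let $x=\lceil(f+c)/2\rceil$. Let $W$ be the largest power of two with $2(W-1)\le c-x$, and let $N_0$ be the node of length $W$ containing $x$. Then
\[N_0\subseteq[f,c],\qquad\lo(N_0)>\lambda,\qquad G(\lambda)\le2(c-x)+2\le8W .\]
We claim that every node $N\supseteq N_0$ satisfies
\begin{equation}\label{eq:anc}
\min\{\mu(N),\lo(N)\}\le\lambda<\hi(N).
\end{equation}
Let $s=\min N$. The right inequality holds because $s\le c$. If $s\ge f$, then $s-f\le8W\le B|N|$, so $\mu(N)\le b_f\le\lambda$. If $s<f$, then $|N|-1>x-f\ge c-x$. Hence $s+2|N|-2\ge x+|N|-1>c$, and $\lo(N)\le\lambda$. This proves the claim.

In particular $\mu(N_0)\le\lambda<\lo(N_0)$. So $N_0$ is never split, and it lies in a tile $N$. By (\ref{eq:anc}) and (\ref{eq:parent}):
\begin{itemize}
\item if $N$ is cheap, then $P(j)\le\lambda<Q(j)$ for all $j\in N_0$;
\item if $N$ is costly, then $\lo(N)\le\lambda<\hi(N)$;
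\item if $N$ is deep, then $\lo(N')\le\lambda<\hi(N')$.
\end{itemize}
Integrating $G(\lambda)\le8|N_0|\le8|N|$ over the three cases gives $A\le8(\text{Gain}+X_2+X_1)$. With (\ref{eq:loss}) and the bounds on $X_1$ and $X_2$,
\[\text{Loss}-\text{Gain}\le3(X_1+X_2)-A/8\le6\Lambda V .\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:slow}}\label{sec:slow}

Write $\theta_t(k)=\sum_{i\in U_t}w(i,\{k\})\le\omega$. We must bound the sum of $\theta_t(k)z_t(k)^+$ over the pairs $(t,k)$ with $k\in Z_t$. Pairs with $z_t(k)<2\epsilon$, or at which the clock of the block of $k$ is below $32\ell$, contribute $O(\omega\ell K)$. For any other pair, let $h$ be the scale of $z_t(k)$. Call the pair \emph{covered} if some $i\in U_t$ has $i\le\psi(k)$ and $(i,k)\in E_h$.

\paragraph{Uncovered pairs:} Fix $t$ and $h$, and let $m=m_h$. Consider first the slots $k$ for which fewer than $m$ items of $U_t$ satisfy $i\le\psi(k)$. They receive weight only from the $m-1$ best items of $U_t$, so their total weight is at most $\omega(m-1)$. Any other uncovered slot has no edge to the $m$ best items of $U_t$, and on $\mathcal E$ there are at most $m-1$ such slots. The contribution is thus at most $4h\cdot2\omega(m-1)\le8\omega\sigma$. Over all $t$ and $h$ this totals at most $8\omega\ell\sigma T$.

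\paragraph{Covered pairs:} Let $i$ cover $(t,k)$, and let $\tau\ge32\ell$ be the clock. We claim that at least half of the $\tau$ ticks $s\le t$ of the block have $z_s(k)<-\kappa h$. Every other tick is of one of three kinds.
\begin{enumerate}
\item Item $i$ has positive price at step $s$. There are fewer than $\tau/4$ such ticks, because $i$ is unfamiliar at step $t$.
\item We have $-\kappa h\le z_s(k)<4h$. Let $u$ be the level given by ($\star$) for the arm $(i,\{k\})$ at step $t$. At step $s$ it lies within $(\kappa+4)h$ of $p_k$, so its account receives at least $64\ell^2/(h\tau)$. By ($\star$), there are at most $\tau/(32\ell)+1$ such ticks.
\item Item $i$ has price zero at step $s$, and $z_s(k)$ has scale $h'>h$. Then $(i,k)\in E_{h'}$, and the level $u'$ given by ($\star$) at step $s$ receives at least $64\ell^2/(h'\tau)$. By ($\star$), each of the at most $3\ell$ pairs $(h',u')$ occurs at most $\tau/(32\ell)+1$ times.
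\end{enumerate}
The last two kinds account for at most $4\ell(\tau/(32\ell)+1)\le\tau/4$ ticks, which proves the claim.

Fix $k$, and let $n_h=\#\{s:k\in Z_s,\ z_s(k)<-\kappa h\}$. Applying the claim to the last covered pair $(t,k)$ of scale $h$ shows that there are at most $2n_h$ such pairs. So the covered pairs of slot $k$ contribute at most
\[\sum_h8\omega h\,n_h\le\frac{16\omega}\kappa\sum_{s:\,k\in Z_s}z_s(k)^- ,\]
where we summed a geometric series over $h<z_s(k)^-/\kappa$. Summing over $k$ proves the lemma. \qed

\section{A Sparse Variant for Short Horizons}

Moving every item down by $g$ ranks loses $O(g)$ clicks per step, and it gives each slot a choice of $g$ items. When the horizon is short, this is a good trade.

\begin{thm}\label{thm:short}
Assume (\ref{eq:floor}) with $d=K$, and let $T\le K^3$. A variant of $\CR$ with polynomial running time has regret $\tO(\sqrt{KLT}+KT^{2/3})$.
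\end{thm}

\begin{proof}
There is a single block, so $Z=[K]$ at every step. Each $\Pi_i$ consists of singletons, and at most $5K$ items are familiar. Put $g=\lceil KT^{-1/3}\rceil$ and $\gamma=\sqrt{g/(KT)}$. Draw one more random graph $F$, which contains each item--slot pair independently with probability $\min\{1,8\ell/g\}$. Run Algorithm~\ref{alg}, but omit the regular deposits for pairs outside $F$.

Cut $[K]$ into consecutive groups $I_1,I_2,\dots$ of size $g$, discarding the remainder. With probability at least $1-2\epsilon$ (Appendix~\ref{app}), every item has degree at most $16\ell K/g$ in $F$, and for every $j$ the graph $F$ matches the slots $\psi^{-1}(I_{j+1})$ perfectly to the items $I_j$. Failure adds at most $2$ to the regret, so fix such an $F$.

Let $w$ be the indicator of the union of these matchings. It is supported on good arms and satisfies (\ref{eq:w}). At most $2g$ slots are unmatched, and a matched pair has $z(k)^+\le q_i+e(i,\{k\})$. So (\ref{eq:dual}) gives, in place of (\ref{eq:step}),
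\[\sum_kv_k-\OPT\le\sum_{i,k}w(i,\{k\})\,e(i,\{k\})-\sum_kz(k)^-+2g+\epsilon K^2 .\]
As before, (\ref{eq:reg}) bounds the terms with familiar items, and Lemma~\ref{lem:slow} bounds the rest. Regular deposits total $\tO(\gamma TK^2/g)$, and the bound on slow deposits is unchanged. Hence
\[R_T=\tO\big(\gamma TK^2/g+K/\gamma+\sqrt{KLT}+gT\big).\]
Since $KT^{-1/3}\le g\le2KT^{-1/3}$, this is the stated bound.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Lattimore et al.\ \cite[Theorem 2]{TopRank} prove the following. If $L/K\ge8$ is an integer and $T\ge\max\{K,L/K\}$, then every algorithm has regret at least $\sqrt{KLT}/(16\sqrt2)$ on some instance with $v(a,k)=\alpha(a(k))$. These instances are allowed for every $d$. Adding items that are never clicked extends the bound $\Omega(\sqrt{KLT})$ to all $L\ge8K$. When $L<8K$, this term is dominated by the bounds below.

\begin{thm}\label{thm:lower}
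Every algorithm has, on some instance satisfying (A1)--(A3), regret
\begin{itemize}
\item[(i)] $\Omega(K\sqrt{dT})$, if $d\ge4$ and $T\ge dK^2$;
\item[(ii)] $\Omega(KT^{2/3})$, if $d=K$ and $64\le T\le K^3$.
\end{itemize}
This holds even if clicks are independent and the order of the items is known.
\end{thm}

\begin{proof}
Take integers $m\ge4$ and $g\ge1$ with $mg\le d$, and take $\eta>0$ with
\begin{equation}\label{eq:eta}
\eta\le g/(8K),\qquad\eta^2\le m/(100T).
\end{equation}
We prove a lower bound of $K\eta T/20$. For (i), use $m=d$, $g=1$ and $\eta=\sqrt{d/T}/10$. For (ii), use $m=\lfloor T^{1/3}\rfloor$, $g=\lfloor K/m\rfloor$ and $\eta=T^{-1/3}/16$.

Let $K'\ge K/2$ be the largest multiple of $mg$ not exceeding $K$. Cut the first $K'$ slots into rows of length $mg$. Let $\psi$ permute each row uniformly and independently, and fix the other slots. Call the first $\lfloor mg/2\rfloor$ slots of each row \emph{special}. There are at least $K/5$ special slots.

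Give item $i$ the class $c(i)=\min\{\lceil i/g\rceil,K'/g+1\}$ and the attractiveness $\alpha(i)=(1+\eta)^{-c(i)/K}$. Clicks are independent, and item $i$ in slot $k$ is clicked with probability
\[\tfrac34-2\eta\,c(i)+\eta\cdot\mathbf 1\{k\text{ is special and }c(i)=c(\psi(k))\}\ \in\ [\tfrac14,\tfrac34].\]
Items of the same class are interchangeable, which gives (A3) and the equality case of (A2). An item of a smaller class has a click probability larger by at least $\eta$, hence by a factor of at least $1+\eta$. This gives the rest of (A2). A sorted action shows the $K$ best items and collects every bonus $\eta$. So (A1) holds, and the regret is at least $\eta$ times the expected number of missed bonuses.

We finish with the change of measure argument of \cite{Auer}. Fix a special slot $k$, and condition on $\psi$ at the other special slots. Then $\psi(k)$ is uniform on more than $mg/2$ ranks, so each value $c$ of $c(\psi(k))$ has probability at most $2/m$. Let $\mathbb P_c$ be the law of the game for that value, and let $\mathbb P_0$ be the law when slot $k$ has no bonus. Let $n_c$ count the steps at which slot $k$ shows class $c$.

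The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_c)\le\frac{16}3\eta^2\E_0n_c$. By Pinsker's inequality,
\[\E_cn_c\le\E_0n_c+T\sqrt{\tfrac83\eta^2\,\E_0n_c}\,.\]
Average over $c$, using concavity, $\sum_cn_c\le T$ and (\ref{eq:eta}). The expected number of bonuses collected at slot $k$ is at most
\[\frac{2T}m+T\sqrt{\frac{16\eta^2T}{3m}}\le\frac{3T}4 .\]
Each special slot thus contributes at least $\eta T/4$ to the average regret.
\end{proof}

\section{Future Work}

For $1<d<K$ and $T<dK^2$ the minimax rate remains open in general, as does the correct power of the logarithm in all regimes. It would also be interesting to replace the parameter $d$ by a known partial order on the slots. A page with two columns, each ordered from top to bottom, has $d=\Theta(K)$, but it does not contain the instances of Theorem~\ref{thm:lower}. We do not know whether it is harder than a single list.

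\begin{thebibliography}{99}
\bibitem{Audibert} J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 2014.
\bibitem{Auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem{Baum} E. Baum. Toward a model of intelligence as an economy of agents. \emph{Machine Learning}, 1999.
\bibitem{Chen} C. Chen, C. Zhao and S. Li. Simultaneously learning stochastic and adversarial bandits under the position-based model. \emph{AAAI}, 2022. arXiv:2207.05437.
\bibitem{GRAB} C.-S. Gauthier, R. Gaudel, E. Fromont and B. Lompo. Parametric graph for unimodal ranking bandit. \emph{ICML}, 2021.
\bibitem{Kale} S. Kale, L. Reyzin and R. Schapire. Non-stochastic bandit slate problems. \emph{NIPS}, 2010.
\bibitem{TopRank} T. Lattimore, B. Kveton, S. Li and C. Szepesv\'ari. TopRank: A practical algorithm for online stochastic ranking. \emph{NeurIPS}, 2018. arXiv:1806.02248.
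\bibitem{Recur} S. Li, T. Lattimore and C. Szepesv\'ari. Online learning to rank with features. \emph{ICML}, 2019. arXiv:1810.02567.
\bibitem{ODC} C. Oesterheld, A. Demski and V. Conitzer. A theory of bounded inductive rationality. \emph{TARK}, 2023.
\bibitem{OdR} H. Oosterhuis and M. de Rijke. Ranking for relevance and display preferences in complex presentation layouts. \emph{SIGIR}, 2018.
\bibitem{Sentenac} F. Sentenac, J. Yi, C. Calauz\`enes, V. Perchet and M. Vojnovi\'c. Pure exploration and regret minimization in matching bandits. \emph{ICML}, 2021.
\bibitem{Zoghi} M. Zoghi, T. Tunys, M. Ghavamzadeh, B. Kveton, C. Szepesv\'ari and Z. Wen. Online learning to rank in stochastic click models. \emph{ICML}, 2017. arXiv:1703.02527.
\end{thebibliography}

\appendix
\section{Counting and Union Bounds}\label{app}

\paragraph{Proof of (\ref{eq:count}):} Fix a number $\lambda$ and a length $W<K$; for $W=K$ there is only one node. We count the parents $N'$ of the nodes $N$ of length $W$ with $\lambda\in J(N)$. Since $Q(j)-Q(j+1)\ge\epsilon$ for $0\le j\le K$, we have $\epsilon\le\Delta(N')\le3$. So $\Delta(N')\in[h,2h)$ for one of $\ell+2$ powers of two $h$. For a given $h$, the interval $[\lo(N'),\hi(N')]$ has length at least $h$ and lies in $[\lambda-4h,\lambda+98h]$. Two parents at least three apart in their level have intervals with disjoint interiors. Hence there are at most $3\cdot102$ parents for each $h$, and each has two children.

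\paragraph{The event $\mathcal E$:} There are at most $2KL/\epsilon\le2\epsilon^{-2}$ accounts, and each fails with probability at most $e^{-8\ell}\le\epsilon^8$. For $m=m_h$, the probability that some $m$ items and $m$ slots span no edge of $E_h$ is at most $(L^2e^{-4\ell})^m\le\epsilon^3$. Each of the two union bounds is at most $\epsilon$.

\paragraph{The graph $F$:} The degree of an item has mean at most $8\ell K/g$. By Chernoff's bound it exceeds $16\ell K/g$ with probability at most $e^{-8\ell/3}$. By Hall's theorem, two groups of size $g$ have no perfect matching only if, for some $1\le r\le(g+1)/2$, there are $r$ vertices on one side and $g+1-r$ on the other with no edge between them. This has probability at most $2\sum_{r\ge1}(g^2e^{-4\ell})^r\le4\epsilon^3$. The union bounds over the items and over the groups are each at most $\epsilon$.

\end{document}
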